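# Promotion, Deadlock, and Market Collapse in Coupled Adoption-Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MATE model of Alutto et al., dissatisfied users of one of $m$ technologies can only switch to another, and a campaign can only raise predispositions. We ask whether such a campaign can destroy a market that sustains itself. We consider populations with no susceptibles left and with predispositions of small order $p$. For arbitrary networks, we find the threshold above which adoption rebounds within $O(\log(1/p))$ steps under every campaign. We then consider markets whose parameters factor into a technology part and a community part. Given the reproduction numbers $R_1,\dots,R_m$, we determine, critical cases excepted, whether some such market can be collapsed by a finite campaign. Collapse means that adoption falls to $O(p)$ for a time of order $1/p$, and vanishes for good if $p=0$. If directed networks are allowed, the answer is always yes. On reciprocal networks it is always yes for two technologies. For three technologies with $R_k\ge1$, it is yes if $\sum_k\arccos(1/R_k)<\pi$ and no if this sum exceeds $\pi$. For generic self-sustaining values of the $R_k$ and small $p>0$, the collapsed market can be chosen to have a unique adoption-diffused equilibrium, which is locally exponentially stable.

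## 1. Introduction

Many technologies spread less through prior conviction than through the sight of other people using them. Epidemic-type models have described this mechanism since Bass (1969), and recent work couples it to opinion dynamics in the style of Friedkin and Johnsen (1990). The MATE model of Alutto, Dabbene, Fontan, Johansson and Ravazzi (2026b), which extends their two-technology model (2026a), adds competition through a specific rule: a dissatisfied user may move to any other technology, but not straight back. These authors prove that all technologies coexist at equilibrium and compute finite-horizon campaigns that increase adoption. Their convergence theorem requires the adoption feedback to be weak relative to the predispositions, and they list the absence of extinction among the limitations of the model.

A campaign in this model only raises predispositions. We ask whether it can nevertheless destroy a market that would have sustained itself. The switching rule suggests how. Each technology recruits among those disappointed by the others. A campaign might leave these people so distributed that every technology is blocked somewhere in the network. Then no technology recruits, and so none replenishes the pools of its rivals. We call this a *deadlock*.

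Promotion is known to backfire when it damages reputation (Abebe et al., 2018) or crowds out the incentive to talk (Campbell et al., 2017). Neither effect is present here. Immunity tied to the last infection appears in the multistrain model of Williams et al. (2021) and in the two-party stochastic process of Klodt and Krejca (2026). Both find thresholds for survival without intervention, which are the counterparts of our threshold $\mathcal R=1$ below. Blocking a single pathogen by immunizing communities is the vaccination problem studied by Delmas et al. (2021). A deadlock requires $m$ such blockings at once, with one immunity per person. Moreover, these immunities can only be acquired through the very adoption that is to be stopped.

We make three contributions, all for populations without susceptibles. First, for markets with separable parameters, we identify those that sustain themselves as predispositions vanish, and show that constant campaigns cannot remove their equilibrium adoption (Section 3). Second, we find the threshold for fast recovery in arbitrary markets, and construct markets that a finite campaign drives into deadlock (Sections 4.1 and 4.2). Third, for separable markets on reciprocal networks, we determine which reproduction numbers allow such a collapse, apart from the critical case (Section 4.3). Two technologies allow it however strong they are. With three, the boundary is the angle sum of a triangle.

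### 1.1 Notation

The norm $\|\cdot\|$ is the maximum norm, $\rho$ is the spectral radius, and $r_+=\max(r,0)$. Vector inequalities are entrywise. The matrix $H_{-k}$ is $H$ without row and column $k$. Technology indices are superscripts on vectors and subscripts on matrices.

## 2. Model Description

There are $n$ communities $i$ and $m\ge2$ technologies $k$. Community $i$ has fractions $s_i$ of susceptibles, $a_i^k$ of adopters and $d_i^k$ of dissatisfied users, and opinions $x_i^k$. Write

$$A_i=\sum_k a_i^k,\qquad e_i^k=\sum_{l\ne k}d_i^l$$

for its total adoption and for the pool from which $k$ recruits. The controlled MATE model is as follows, with right-hand sides evaluated at time $t$:

$$
\begin{aligned}
s_i(t+1)&=s_i-s_i\textstyle\sum_k\beta_i^kx_i^k(Wa^k)_i,\\
a_i^k(t+1)&=(1-\delta_i^k)a_i^k+\beta_i^kx_i^ks_i(Wa^k)_i+\gamma_i^kx_i^ke_i^k,\\
d_i^k(t+1)&=\big(1-\textstyle\sum_{l\ne k}\gamma_i^lx_i^l\big)d_i^k+\delta_i^ka_i^k,\\
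x_i^k(t+1)&=(1-\lambda_i^k-\xi_i^k)\big(p_i^k+(1-p_i^k)u_i^k\big)+\lambda_i^k(\widetilde Wx^k)_i+\xi_i^k(Wa^k)_i .
\end{aligned}\tag{1}
$$

Here $p\in[0,1]^{nm}$ is the predisposition, with least entry $p_{\min}$. A *campaign* is a sequence $u(t)\in[0,1]^{nm}$. It is *finite* if it is eventually zero.

### 2.1 Standing assumptions and basic properties

**Assumption 1.** The matrices $W,\widetilde W$ are row-stochastic and $W$ is irreducible. Moreover $\beta_i^k,\gamma_i^k>0$, $\sum_k\beta_i^k\le1$, $\sum_k\gamma_i^k\le1$, $0<\delta_i^k\le1$, $\lambda_i^k,\xi_i^k\ge0$ and $\lambda_i^k+\xi_i^k<1$.

A *market* is a choice of all parameters except $p$ that satisfies Assumption 1. Let $\Delta_k,\Gamma_k,\Lambda_k,\Xi_k$ be the diagonal matrices of $\delta^k,\gamma^k,\lambda^k,\xi^k$. We work on the compact invariant set $\mathcal Y_0$ of states $y=(s,a,d,x)$ with entries in $[0,1]$, $s=0$ and $\sum_k(a^k+d^k)=\mathbf 1$.

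Alutto et al. (2026b, Section 3.2) prove the following for $p>0$ and $u=0$. The set $\mathcal Y_0$ contains an equilibrium. Every such *adoption-diffused equilibrium* (ADE) has $a,d>0$ and satisfies

$$
d_i^k=(1-A_i)\vartheta_i^k,\qquad a_i^k=(1-A_i)\frac{\gamma_i^kx_i^k}{\delta_i^k}(1-\vartheta_i^k),\qquad \vartheta_i^k=\frac{\gamma_i^kx_i^k}{\sum_l\gamma_i^lx_i^l}.\tag{2}
$$

A constant campaign merely changes $p$, so (2) covers it too.

The next-generation matrix and the *reproduction number* of technology $k$ are

$$K_k=\Delta_k^{-1}\Gamma_k(I-\Lambda_k\widetilde W)^{-1}\Xi_kW,\qquad R_k=\rho(K_k).$$

A market is *separable* if $\delta_i^k=\delta_k\hat\delta_i$, $\gamma_i^k=\gamma_k\hat\gamma_i$ and $\xi_i^k=\xi_k\hat\xi_i$ with positive factors, and $\lambda_i^k$ does not depend on $k$. Then $K_k=R_kK$ for one irreducible matrix $K$ with $\rho(K)=1$.

A separable market is *reciprocal* if $K$ is similar to a symmetric matrix through a positive diagonal matrix. For example, let $W$ be the random-walk matrix of a weighted undirected graph. Reciprocity then holds if $\lambda=0$, or if $\widetilde W=W$ and $\lambda,\xi$ do not depend on the community.

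**Definition 1.** A market is *resilient* if there are $c,C>0$ such that, for every $p>0$, every campaign and every $y(0)\in\mathcal Y_0$,

$$\|A(t)\|\ge c\quad\text{for some } t\le C\log(2/p_{\min}).$$

It is *fragile* if there are $c,C>0$ and one finite campaign such that, for every $p$ with $\|p\|\le c$ and every $y(0)\in\mathcal Y_0$,

$$\|A(t)\|\le C\big(\exp(-ct)+\|p\|\big)\quad\text{for all } 0\le t\le c/\|p\|.\tag{3}$$

For $p=0$, (3) is required for all $t\ge0$.

Resilience applies from any starting time, so the two properties exclude each other. In a resilient market, the long-run average of $\|A\|$ is at least of order $1/\log(2/p_{\min})$ under every campaign. In a fragile market, repeating the campaign every $\lfloor c/\|p\|\rfloor$ steps makes this average $O(\|p\|)$.

## 3. Equilibrium points under constant campaigns

We first determine when there is a market to destroy. Given $R_1,\dots,R_m>0$, define $\mathcal R>0$ and a probability vector $\theta$ by

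$$\sum_k(1-\mathcal R/R_k)_+=1,\qquad \theta_k=(1-\mathcal R/R_k)_+ .$$

The solution is unique, and at least two of the $\theta_k$ are positive. The next result is proved in Appendix A.

**Theorem 1.** *Consider a separable market.*

*(i) For every $p>0$ and every constant campaign, every ADE satisfies $\|A\|\ge1-1/\mathcal R$.*

*(ii) Let $u=0$ and $p\to0$. If $\mathcal R\le1$, adoption tends to zero at all ADEs. If $\mathcal R>1$, all ADEs tend to one state $y^\circ$, in which*

$$a_i^k=A_i\frac{\theta_k/(\delta_kR_k)}{\sum_l\theta_l/(\delta_lR_l)},\qquad d_i^k=(1-A_i)\theta_k,$$

*and $A$ is the unique positive solution of $A_i=\mathcal R(1-A_i)(KA)_i$.*

We therefore call a separable market *self-sustaining* if $\mathcal R>1$, that is, if $\sum_k(1-1/R_k)_+>1$.

**Remark 1.** Coexistence of all technologies relies on $p>0$: only those with $R_k>\mathcal R$ survive in $y^\circ$. The formula for $\theta$ also gives the equilibrium winning probabilities of a lottery contest with valuations $R_k$ (Hillman and Riley, 1989).

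## 4. Time-varying campaigns

The proofs for this section are in Appendix B.

### 4.1 The recovery threshold

A *profile* $\pi$ assigns a probability vector $(\pi_i^k)_k$ to each community. It records which technology its members used last. Define

$$\mathcal R_*=\min_\pi\max_k\ \rho\big(\operatorname{diag}(\mathbf 1-\pi^k)K_k\big).$$

**Theorem 2.** *Consider any market.*

*(i) If $\mathcal R_*>1$, it is resilient.*

*(ii) If $\mathcal R_*<1$, it is not resilient. Indeed, (3) holds with $u=0$ for all initial states in a nonempty open subset of $\mathcal Y_0$ that does not depend on $p$.*

In a separable market, the uniform profile $\pi_i^k=\theta_k$ shows that $\mathcal R_*\le\mathcal R$. When $\mathcal R_*<1<\mathcal R$, a self-sustained equilibrium coexists with a deadlock.

### 4.2 Collapse by a finite campaign

The existence of a deadlock does not imply that a campaign can reach it. People become dissatisfied only by adopting, and while they adopt they advertise the technology to their neighbors. The next theorem overcomes this by separating the scales on which communities react.

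**Theorem 3.** *Let $R_1,\dots,R_m>0$, and let $B\ge0$ be an irreducible $n\times n$ matrix with $\rho(B)=1$. Suppose that $\chi$ assigns a technology to each community so that*

$$R_k\,\rho\big((B_{ij})_{\chi(i)\ne k,\ \chi(j)\ne k}\big)<1\quad\text{for every }k,\tag{4}$$

*where an empty matrix has spectral radius zero. Then there is a separable market with reproduction numbers $R_k$, and with $K$ similar to $B$ through a positive diagonal matrix, that has the following properties.*

*(i) It is fragile. The campaign promotes $\chi(1)$ in community $1$, then $\chi(2)$ in community $2$, and so on, and stops after community $n$.*

*(ii) All sufficiently close markets, separable or not, are fragile under the same campaign.*

*(iii) If $\mathcal R>1$ and $R_k\ne\mathcal R$ for all $k$, then for all small $p>0$ the uncontrolled market has a unique ADE, which is locally exponentially stable.*

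**Corollary 1.** *For any $R_1,\dots,R_m>0$, there is a fragile separable market with these reproduction numbers on a directed cycle of $m$ communities.*

Indeed, take for $B$ the cyclic permutation matrix and $\chi(i)=i$. All the submatrices in (4) are nilpotent.

**Example 1.** Let $m=n=2$ and $R_1=R_2=10$, so that $\mathcal R=5$. The construction gives

$$K=\begin{pmatrix}0&\varepsilon\\1/\varepsilon&0\end{pmatrix}$$

with $\varepsilon$ small. Community 1 consists of trendsetters who rarely switch, and community 2 follows them closely. At $y^\circ$ we have $A_2=0.96/(1+\varepsilon/5)$.

The campaign first promotes technology 1 among the trendsetters, until almost all of them have tried it and tired of it. It then does the same with technology 2 among the followers. Afterwards, the followers could adopt only technology 1, which the trendsetters no longer display. The trendsetters could adopt only technology 2, which the followers no longer display. Adoption among the followers falls from about 96% to $O(\|p\|)$.

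### 4.3 Reciprocal networks

On reciprocal networks of any size, the question reduces to one about $m\times m$ matrices. Define

$$\kappa=\min_H\max_k\ R_k\,\rho(H_{-k}),$$

where $H$ ranges over the compact set of symmetric nonnegative $m\times m$ matrices with $\rho(H)=1$.

**Theorem 4.** *Consider reciprocal separable markets with given reproduction numbers $R_1,\dots,R_m>0$.*

*(i) If $\kappa>1$, all of them are resilient.*

*(ii) If $\kappa<1$, one of them, with $m$ communities, has properties (i)–(iii) of Theorem 3. In particular it is fragile.*

*(iii) If $K$ has no negative eigenvalue, then $\mathcal R_*=\mathcal R$. Such a market is resilient whenever it is self-sustaining.*

Part (iii) covers a single community, and the reciprocal examples of Section 2.1 when all $W_{ii}\ge1/2$. The next result makes (i) and (ii) explicit.

**Theorem 5.** *Let $R_1,\dots,R_m>0$, and let all sums below run over the $k$ with $R_k>1$.*

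*(i) If $m=2$, then $\kappa=0$.*

*(ii) If $m=3$, then $\kappa<1$ when*

$$\sum_k\arccos(1/R_k)<\pi,$$

*and $\kappa>1$ when this sum exceeds $\pi$.*

*(iii) If all $R_k$ equal $R$, then $\kappa=R(m-2)/(m-1)$.*

*(iv) For every $m$, we have $\kappa>1$ if $\sum_k\frac{R_k-1}{2R_k-1}>1$, and $\kappa<1$ if $\sum_k\frac{R_k^2-1}{2R_k^2}<1$. These two sums differ by a factor of at most $9/8$.*

Thus $m\ge3$ equally strong technologies are self-sustaining for $R>m/(m-1)$, but are safe on all reciprocal networks only beyond $(m-1)/(m-2)$. The latter is exactly the threshold at which $m-1$ of them would be self-sustaining.

**Example 2.** Add a third technology to the pair $R_1=R_2=10$. The angle sum equals $\pi$ at $R_3=50/49$. For smaller $R_3$, a fragile reciprocal market still exists. For $50/49<R_3\le5$, every reciprocal separable market is resilient, although by Theorem 1 the entrant's equilibrium share tends to zero with $p$. A competitor that is almost invisible at equilibrium can therefore rule out collapse on all these networks.

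## 5. Conclusion

When adoption rests on social feedback, a purely promotional campaign can move the MATE dynamics from a stable equilibrium into deadlock. For separable markets, the reproduction numbers determine whether this is possible. It always is if directed networks are allowed. On reciprocal networks the threshold is $\kappa=1$, which two technologies never reach.

The critical cases $\mathcal R_*=1$ and $\kappa=1$ are not decided here. The fragile markets we construct have slow rates and widely separated scales, and we do not claim that every market with $\mathcal R_*<1$ is fragile. Finally, resilience guarantees recurrent adoption, not convergence.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

For $q\in\mathbb R^m_+$ put $|q|=\sum_kq_k$ and $G_k(q)=R_kq_k(1-q_k/|q|)$, with $G(0)=0$. The map $G$ is continuous and homogeneous of degree one, and $G(\theta)=\mathcal R\theta$. It is order preserving, since

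$$\partial_kG_k=R_k(1-q_k/|q|)^2,\qquad \partial_lG_k=R_k(q_k/|q|)^2\quad(l\ne k).$$

At an ADE define $w_i,q_i\in\mathbb R^m_+$ by $w_i^k=\delta_kR_ka_i^k$ and $q_i^k=\gamma_i^kx_i^k/\hat\delta_i$. Equation (2) and the opinion equation give

$$w_i=(1-A_i)G(q_i),\qquad q_i=b_i+\sum_jK_{ij}w_j,\tag{5}$$

where $b_i\ge0$, and $b_i=O(\|p\|)$ if $u=0$. Put $D=\operatorname{diag}(\mathbf 1-A)$.

(i) Let $v>0$ be a Perron vector of $DK$. Let $\tau>0$ be the largest number with $w_i\ge\tau v_i\theta$ for all $i$. By (5), $w_i\ge\tau\mathcal R\rho(DK)v_i\theta$, so

$$\mathcal R\rho(DK)\le1.\tag{6}$$

Since $\rho(DK)\ge1-\|A\|$, the claim follows.

(ii) Consider a limit of ADEs as $p\to0$. It satisfies (6), and (5) with $b=0$. Also $A_i<1$, since $A_i=1$ would force $w_i=0$.

Suppose $w\ne0$. If $w_j\ne0$, then $w_j$ and $q_j$ have the same support, of size at least two. If also $K_{ij}>0$, the support of $w_i$ contains that of $w_j$. By irreducibility, all $w_i$ have a common support $S$, with $|S|\ge2$.

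On positive vectors indexed by $S$, use Hilbert's projective distance $\log\max_{k,l}(q_kq'_l)/(q_lq'_k)$ (see Lemmens and Nussbaum, 2012). Nonnegative combinations do not increase the diameter of a set, because the inequalities $q_kq'_l\le Cq_lq'_k$ are bilinear. The map $G$ strictly decreases positive distances, because it is homogeneous and all its partial derivatives are positive on this cone. By (5), the finite set $\{w_i\}$ must have diameter zero.

Hence $w_i=v_i\vartheta$, with $v>0$ and $\vartheta$ a probability vector. Then (5) gives $G(\vartheta)=r\vartheta$ and $v=rDKv$ for some $r>0$. The first identity gives $\vartheta_k=1-r/R_k$ on $S$, so $r\le\mathcal R$. The second, with (6), gives $r\ge\mathcal R$. Thus $r=\mathcal R$ and $\vartheta=\theta$.

It follows that $A$ is proportional to $v$ and solves $A_i=\mathcal R(1-A_i)(KA)_i$. For irreducible $K$ with $\rho(K)=1$, this equation has a positive solution only if $\mathcal R>1$, and then exactly one (Lajmanovich and Yorke, 1976). So $w=0$ if $\mathcal R\le1$. If $\mathcal R>1$, part (i) excludes $w=0$, and $a$ determines $x$ and $d$ as stated. Compactness completes the proof. ∎

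## Appendix B. Proofs for Section 4

### B.1 Two lemmas

On $\mathcal Y_0$, summing the equations for $d^l_i$ over $l\ne k$ gives

$$e_i^k(t+1)\le\big(1-\gamma_i^kx_i^k(t)\big)e_i^k(t)+\sum_{l\ne k}\delta_i^la_i^l(t).\tag{7}$$

The vector $Y^k=(a^k,x^k)$ satisfies

$$Y^k(t+1)=M_k(e^k(t))\,Y^k(t)+b^k(t),\qquad 
M_k(E)=\begin{pmatrix}I-\Delta_k&\operatorname{diag}(E)\Gamma_k\\ \Xi_kW&\Lambda_k\widetilde W\end{pmatrix},\tag{8}$$

where $b^k(t)\ge0$, and $\|b^k(t)\|\le\|p\|$ when $u(t)=0$.

**Lemma 1.** *For $E\in\mathbb R_+^n$, the numbers $\rho(M_k(E))-1$ and $\rho(\operatorname{diag}(E)K_k)-1$ have the same sign.*

*Proof.* For nonnegative matrices $F,T$ with $\rho(T)<1$, the numbers $\rho(T+F)-1$ and $\rho(F(I-T)^{-1})-1$ have the same sign (Li and Schneider, 2002). Let $F$ retain only the upper right block of $M_k(E)$, and let $T$ be the rest. Then $F(I-T)^{-1}$ has zero lower blocks and upper left block $\Delta_k\operatorname{diag}(E)K_k\Delta_k^{-1}$. ∎

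**Lemma 2.** *Let $E^k\in\mathbb R^n_+$ satisfy $\rho(\operatorname{diag}(E^k)K_k)<1$ for all $k$. For $y\in\mathcal Y_0$ put*

$$N^k=(I-\operatorname{diag}(E^k)K_k)^{-1}\Delta_k^{-1}\big(a^k+\operatorname{diag}(E^k)\Gamma_k(I-\Lambda_k\widetilde W)^{-1}x^k\big).$$

*For each $\eta_0>0$ there are $c,C>0$ such that (3) holds with $u=0$ whenever the initial state satisfies*

$$e^k+\sum_l\Delta_lN^l\le E^k-\eta_0\mathbf 1\quad\text{for all }k.\tag{9}$$

*Proof.* By Lemma 1, the powers of $M_k=M_k(E^k)$ decay exponentially. Block elimination shows that $N^k$ is the first block of $(I-M_k)^{-1}Y^k=\sum_{\tau\ge0}M_k^\tau Y^k$.

Suppose $e^k(\tau)\le E^k$ for all $k$ and all $\tau<t$. Then (8) gives

$$Y^k(\tau)\le M_k^\tau Y^k(0)+C\|p\|\mathbf 1\qquad(\tau\le t).$$

Summing (7) yields $e^k(t)\le E^k-(\eta_0-mC\|p\|t)\mathbf 1$. The induction therefore continues while $mC\|p\|t\le\eta_0$, and the displayed bound gives (3). ∎

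### B.2 Proof of Theorem 2

(i) The idea is that a growing technology can exhaust its pool only by becoming large.

Fix a profile $\pi$. Choose $k$ and $\eta>0$ such that $E=(\mathbf 1-\pi^k-3\eta\mathbf 1)_+$ satisfies $\rho(\operatorname{diag}(E)K_k)>1$. By Lemma 1, $M_k(E)$ has an irreducible principal submatrix $M$ with $\rho(M)>1$.

Let $J$ be the set of communities whose $a$-coordinate occurs in $M$. It is nonempty because $\rho(\Lambda_k\widetilde W)<1$. Also $E_i>0$ for $i\in J$, since otherwise the corresponding row would have no off-diagonal entry. By Perron–Frobenius theory, there is $\ell\ge1$ such that all diagonal entries of $M^\ell$ are at least $2$. Put $c=\eta/(2\ell)$.

Consider a controlled trajectory whose profile $a(1)+d(1)$ is within $\eta$ of $\pi$, and suppose $\|A(t)\|<c$ for $1\le t\le T$. We claim that $e_i^k(t)\ge E_i$ for $i\in J$ and $1\le t\le T$. If this holds at times $1,\dots,t-1$, then (8) gives

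$$a_i^k(\tau+\ell)\ge2a_i^k(\tau)\qquad(i\in J,\ 1\le\tau\le t-\ell).$$

Hence $\sum_{\tau=1}^ta_i^k(\tau)\le2\ell c=\eta$, and so $d_i^k(t)\le\pi_i^k+2\eta$. Thus $e_i^k(t)=1-A_i(t)-d_i^k(t)\ge1-\pi_i^k-3\eta$, which proves the claim.

For $i\in J$ we now have $a_i^k(2)\ge\gamma_i^k(1-\lambda_i^k-\xi_i^k)E_i\,p_{\min}$. This coordinate at least doubles every $\ell$ steps until time $T$, so $T\le C\log(2/p_{\min})$. Finitely many of these neighborhoods cover the compact set of profiles, which gives uniform constants.

(ii) Take a minimizing profile $\pi$ and put $E^k=\mathbf 1-\pi^k+2\eta_0\mathbf 1$, with $\eta_0$ small enough for Lemma 2 to apply. Then (9) holds near the state $a=x=0$, $d=\pi$. Taking $p$ to be a small multiple of $\mathbf 1$ shows that (3) is incompatible with resilience. ∎

### B.3 Proof of Theorem 3

We define the market, follow the campaign for $p=0$, apply Lemma 2, and finally prove stability.

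**Step 1: the market.** For $\varepsilon,h\in(0,1)$, put $K_{ij}=\varepsilon^{j-i}B_{ij}$ and $\xi_0=1/(2\|K\mathbf 1\|)$. Since $\rho(K)=1$, we have $\xi_0\le1/2$. Let $\nu_k=\theta_k$ if $\theta_k>0$, and $\nu_k=1$ otherwise. Set $\lambda_i^k=0$, $\beta_i^k=1/m$ and

$$W=\widetilde W=\operatorname{diag}(K\mathbf 1)^{-1}K,\quad \xi_i^k=\xi_0(K\mathbf 1)_i,\quad \delta_i^k=h\nu_k,\quad\gamma_i^k=h\nu_kR_k/\xi_0 .$$

For $h$ small in terms of $\varepsilon$, this is a separable market with $K_k=R_kK$. For $p=0$ and $t\ge1$,

$$\gamma_i^kx_i^k(t)\ \begin{cases}=h\nu_kR_k(Ka^k(t-1))_i&\text{if }u_i^k(t-1)=0,\\ \ge h\nu_kR_k&\text{if }u_i^k(t-1)=1.\end{cases}\tag{10}$$

Let $L=\lceil1/(h\sqrt\varepsilon)\rceil$. The campaign has $u_j^{\chi(j)}(t)=1$ for $(j-1)L\le t<jL$, and all other entries zero.

Put $E_i^k=\eta$ if $\chi(i)=k$, and $E_i^k=1+\eta$ otherwise. By (4), we can fix $\eta>0$, $\sigma\in(0,1)$ and vectors $z^k>0$ with

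$$R_k\operatorname{diag}(E^k)Bz^k\le\sigma z^k.\tag{11}$$

Until $\varepsilon$ is fixed in Step 3, all constants depend only on $B$, $\chi$ and the $R_k$.

**Step 2: the campaign for $p=0$.** Call a nonnegative sequence $f$ *small* if $f(\tau)\le C(\exp(-ch\tau)+\varepsilon)$ on its domain. We use the following comparison. Suppose $f(0),f(1)=O(1)$ and

$$f(\tau+1)\le(1-h\nu)f(\tau)+h\nu\sigma f(\tau-1)+hg(\tau)\qquad(\tau\ge1),\tag{12}$$

where $\nu>0$ is a constant, $h\nu\le1$ and $g$ is small. Then $f$ is small. To see this, decrease $c$ until $c+\nu\sigma\exp(c)<\nu$. The sequence $F(\tau)=C'(\exp(-ch\tau)+\varepsilon)$ satisfies $F(\tau+1)\ge(1-ch)F(\tau)$ and $F(\tau-1)\le\exp(c)F(\tau)$. For large $C'$ it is therefore a supersolution of (12).

We prove by induction on $j$ that, for small $\varepsilon$, at the times $jL$ and $jL+1$,

$$a_i^k=O(\varepsilon^{j+1-i}),\qquad e_i^{\chi(i)}=O(\sqrt\varepsilon)\qquad(i\le j,\ \text{all }k).\tag{13}$$

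For $j=0$ there is nothing to prove. For $j\ge1$, use the local time $\tau=t-(j-1)L$, and put $\alpha_i^k=\varepsilon^{i-j}a_i^k$ for $i\le j$. By induction and $a_j^k\le1$, these are $O(1)$ at $\tau=0,1$. Let $T\le L+1$ be maximal such that $e_i^{\chi(i)}(\tau)\le\eta$ for all $i<j$ and $0\le\tau<T$.

For $1\le\tau<T$, $i\le j$ and $(i,k)\ne(j,\chi(j))$, equation (10) gives

$$\alpha_i^k(\tau+1)\le(1-h\nu_k)\alpha_i^k(\tau)+h\nu_kR_kE_i^k\Big(\sum_{r\le j}B_{ir}\alpha_r^k(\tau-1)+C\varepsilon\Big).\tag{14}$$

The term $C\varepsilon$ accounts for the communities $r>j$. We apply (12) four times on $[0,T]$.

1. For $k\ne\chi(j)$, the sequence $\max_{i\le j}\alpha_i^k/z_i^k$ is small by (11) and (14). In particular, $g=\sum_{l\ne\chi(j)}a_j^l$ is small.
2. Now let $k=\chi(j)$. By (7) and (10), $e_j^k(\tau+1)\le(1-h\nu_kR_k)e_j^k(\tau)+hg(\tau)$. So $e_j^k$ is small.
3. In $f=a_j^k+e_j^k$ the switching flow into $k$ cancels, and (7) gives $f(\tau+1)\le(1-h\nu_k)f(\tau)+h(\nu_ke_j^k(\tau)+g(\tau))$. So $\alpha_j^k=a_j^k$ is small.
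4. Treating $\alpha_j^k$ as forcing in (14), we find that $\max_{i<j}\alpha_i^k/z_i^k$ is small.

In particular $a_i^k=O(\varepsilon)$ on $[0,T]$ for $i<j$ and all $k$. For these $i$, (7) gives

$$e_i^{\chi(i)}(\tau)\le C\sqrt\varepsilon+C\varepsilon h(L+1)=O(\sqrt\varepsilon)\qquad(\tau\le T).$$

For small $\varepsilon$ this is below $\eta$, so $T=L+1$. Since $\exp(-chL)=O(\varepsilon)$, small sequences are $O(\varepsilon)$ at $\tau=L,L+1$. This proves (13).

**Step 3: the deadlock.** Put $t_0=nL+1$ and $D=\operatorname{diag}(\varepsilon^{n-i})$, so that $K=DBD^{-1}$. With $\alpha^k=D^{-1}a^k$, the vectors of Lemma 2 at time $t_0$ satisfy

$$\Delta_kN^k=D\big(I-R_k\operatorname{diag}(E^k)B\big)^{-1}\big(\alpha^k(t_0)+h\nu_kR_k\operatorname{diag}(E^k)B\alpha^k(t_0-1)\big).$$

By (11) and (13), this is $O(\varepsilon)$. Fix $\varepsilon$ so small that $y(t_0)$ satisfies (9) with $\eta_0=\eta/2$, for every admissible $h$ and every $y(0)\in\mathcal Y_0$.

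For fixed $h$, the state $y(t_0)$ and the vectors $N^k$ depend continuously on $y(0)$, on $p$ and on the market. By compactness of $\mathcal Y_0$, (9) still holds with $\eta_0=\eta/4$ for small $p$ and nearby markets. The spectral hypothesis of Lemma 2 also persists. Applying that lemma from time $t_0$ proves (i) and (ii).

**Step 4: stability.** Assume the hypotheses of (iii). We show that for small $h$ the Jacobian of (1) at $y^\circ$, with $p=u=0$, has spectral radius below $1$ on perturbations that preserve the mass of each community. Theorem 1(ii), the implicit function theorem and continuity of eigenvalues then give (iii).

The Jacobian is block triangular. The $s$-block is diagonal with entries in $[0,1)$. If $\theta_k=0$, the same is true of the $d^k$-block, and the $(a^k,x^k)$-block is $M_k(\mathbf 1-A)$. This is stable by Lemma 1, since $\rho(\operatorname{diag}(\mathbf 1-A)K_k)=R_k/\mathcal R<1$. It remains to treat the technologies with $\theta_k>0$, to which all sums below refer.

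At $y^\circ$ we have $\gamma_i^kx_i^k=hQ_i\theta_k$, with $Q_i>0$ independent of $h$. Since $\nu_k=\theta_k$, we also have $a_i^k=Q_i(1-A_i)(1-\theta_k)$. Consider an eigenvalue $\omega=1+h\mu$ with $|\omega|\ge1$. Write its eigenvector through the relative perturbations $\phi,\psi,\zeta$ of $a,d,x$. The opinion equation gives

$$\zeta_i=\omega^{-1}\sum_jP_{ij}\phi_j,\qquad P_{ij}=\frac{K_{ij}A_j}{(KA)_i},\tag{15}$$

and $P$ is stochastic.

Fix a community and drop its index. Put $\hat\psi=\sum_k\theta_k\psi_k$, $\hat\zeta=\sum_k\theta_k\zeta_k$, $\psi'_k=\psi_k-\hat\psi$ and $t_k=\theta_k/(1-\theta_k)$. The equations for $a^k$, for $a^k+d^k$ and for the total mass read

$$(1+\mu/\theta_k)\phi_k=\zeta_k+\hat\psi-t_k\psi'_k,\tag{16}$$

$$\mu\phi_k/t_k+\mu\psi_k/Q=\zeta_k-\hat\zeta-\psi'_k,\tag{17}$$

$$\hat\psi=-Q\sum_k(1-\theta_k)\phi_k.\tag{18}$$

Suppose such eigenvalues exist for a sequence $h\to0$. Eliminating $\zeta$ shows that $\mu$ is an eigenvalue of $J_0+\omega^{-1}J_1$, with $J_0,J_1$ independent of $h$. So $\mu$ is bounded and $\omega\to1$. Also $\operatorname{Re}\mu\ge-h|\mu|^2/2$. Along a subsequence, normalized eigenvectors converge to a nonzero solution of (15)–(18) with $\omega$ replaced by $1$ and $\operatorname{Re}\mu\ge0$. We show that no such solution exists.

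Let $V=\sum_k\theta_k|\psi'_k|^2$ and $X=V-\sum_k\theta_kt_k|\psi'_k|^2$. Since $\sum_k\theta_k\psi'_k=0$, Cauchy–Schwarz gives $\theta_k^2|\psi_k'|^2\le(1-\theta_k)(V-\theta_k|\psi_k'|^2)$. This says $t_k|\psi'_k|^2\le V$, so $X\ge0$.

Subtracting (17) from (16) shows that $(1+\mu)\phi_k-(1-t_k+\mu/Q)\psi'_k$ does not depend on $k$. Hence

$$Z:=\sum_k\theta_k\overline{\psi'_k}\phi_k=\frac{X+\mu V/Q}{1+\mu},\qquad 
\operatorname{Re}Z=\frac{X(1+\operatorname{Re}\mu)+(\operatorname{Re}\mu+|\mu|^2)V/Q}{|1+\mu|^2}\ge0 .$$

Use the inner product with weights $1-\theta_k$, and write $|\cdot|_\theta$ for its norm. Pairing (16) with $\phi$ and using (18) gives

$$|\phi|_\theta^2+\operatorname{Re}\mu\sum_k|\phi_k|^2/t_k+|\hat\psi|^2/Q+\operatorname{Re}Z=\operatorname{Re}\langle\zeta,\phi\rangle_\theta .$$

Choose a community that maximizes $|\phi|_\theta$. There $|\zeta|_\theta\le|\phi|_\theta$ by (15), so the identity forces $\zeta=\phi$, $\hat\psi=0$ and $\mu V=0$. If $\mu\ne0$, then $\psi'=0$, and (16) gives $\phi=0$. If $\mu=0$, then (16) gives $\psi'=0$, (17) makes $\phi_k$ independent of $k$, and (18) gives $\phi=0$.

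By maximality, $\phi=\zeta=0$ in every community. Then (18) and (16) give $\psi=0$, a contradiction. ∎

### B.4 Proof of Theorem 4

We use a fractional form of the quotient matrix of a partition (see Haemers, 1995). Diagonal similarity does not change $\mathcal R_*$, so we may replace $K$ by a symmetric matrix $B$. Let $v$ be its Perron vector, with $\|v\|_2=1$.

Given a profile $\pi$, put $w_k=\sum_i\pi_i^kv_i^2$. Define the $n\times m$ matrix $F$ by $F_{ik}=v_i\pi_i^k/\sqrt{w_k}$, with a zero column if $w_k=0$. Then $H=F^\top BF$ is symmetric and nonnegative. Since $F\sqrt w=v$ and $F^\top v=\sqrt w$, we have $H\sqrt w=\sqrt w$. For $g\in\mathbb R^m$, Cauchy–Schwarz gives

$$(Fg)_i^2\le\Big(\sum_{l:\,g_l\ne0}\pi_i^l\Big)\sum_{l:\,w_l>0}\frac{v_i^2\pi_i^lg_l^2}{w_l}.$$

So $\|Fg\|_2\le\|g\|_2$, and therefore $\rho(H)=1$. If $g_k=0$, the same inequality gives $Fg=D_k^{1/2}f$, where $D_k=\operatorname{diag}(\mathbf 1-\pi^k)$ and $\|f\|_2\le\|g\|_2$. Comparing Rayleigh quotients,

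$$\rho(H_{-k})\le\rho(D_k^{1/2}BD_k^{1/2})=\rho(D_kB).\tag{19}$$

(i) By (19), $\mathcal R_*\ge\kappa$. Apply Theorem 2.

(ii) Perturb a minimizer in the definition of $\kappa$ to a positive symmetric matrix, and normalize its spectral radius. Apply Theorem 3 to it, with $\chi(i)=i$.

(iii) Here $H$ is positive semidefinite, and hence so is $H-\sqrt w\sqrt w^{\top}$. Thus $\rho(H_{-k})\ge1-w_k$. For a minimizing profile, (19) gives $w_k\ge(1-\mathcal R_*/R_k)_+$. Since $\sum_kw_k=1$, we obtain $\mathcal R_*\ge\mathcal R$. The reverse inequality was noted in Section 4.1. ∎

### B.5 Proof of Theorem 5

For an admissible $H$, write $r_k=\rho(H_{-k})\in[0,1]$. Let $v\ge0$ satisfy $Hv=v$ and $\|v\|_2=1$. Testing $H_{-k}$ on the restriction of $v$ gives the known vertex-deletion bound (Li et al., 2012)

$$1-2v_k^2\le r_k(1-v_k^2).\tag{20}$$

(i) Take $H_{12}=H_{21}=1$ and a zero diagonal.

(ii) We first show that $\sum_{k=1}^3\arccos r_k\le\pi$ for every admissible $H$. A similar angle criterion occurs for triples of subspaces (Kassabov, 2011).

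The bound is clear if some $r_k=1$. Otherwise $v>0$ and all $H_{ii}<1$. The singular positive semidefinite matrix $I-H$ is then the Gram matrix of nonzero planar vectors $g_1,g_2,g_3$ with $\sum_kv_kg_k=0$. So the $v_kg_k$ are the sides of a triangle. For $\{i,j,k\}=\{1,2,3\}$, its angle between sides $i$ and $j$ has cosine $H_{ij}/\sqrt{(1-H_{ii})(1-H_{jj})}$. This is at most $r_k$, because

$$H_{ij}^2=(r_k-H_{ii})(r_k-H_{jj})\le r_k^2(1-H_{ii})(1-H_{jj}).$$

The three angles sum to $\pi$, which proves the bound.

Put $\varphi_k=\arccos\min(1,1/R_k)$. If $\sum_k\varphi_k>\pi$, every $H$ has some $k$ with $\arccos r_k<\varphi_k$, and so $R_kr_k>1$. Hence $\kappa>1$.

If $\sum_k\varphi_k<\pi$, choose $\varphi'_k\in(\varphi_k,\pi/2)$ with sum $\pi$. Take $H_{ij}=\cos\varphi'_k$ and a zero diagonal. The addition formula for the sine shows that $H$ fixes the positive vector $(\sin\varphi'_k)_k$, so $\rho(H)=1$. Also $r_k=\cos\varphi'_k<1/R_k$, so $\kappa<1$.

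(iii) Summing (20) over $k$ gives $\max_kr_k\ge(m-2)/(m-1)$. Equality holds for $H=(\mathbf 1\mathbf 1^\top-I)/(m-1)$.

(iv) If $\kappa\le1$, apply (20) to a minimizer. It gives $v_k^2\ge(R_k-1)/(2R_k-1)$ whenever $R_k>1$. Summing proves the first assertion.

For the second assertion we may assume $m\ge3$. Choose a probability vector $w$ with $(1-R_k^{-2})_+<2w_k<1$ for all $k$. Then $2w$ lies in the relative interior of the convex hull of the $0$–$1$ vectors with two ones. Hence the function

$$b\mapsto\log\sum_{k<l}\exp(b_k+b_l)-2w^\top b$$

attains its minimum. At a minimizer, the probability vector $\vartheta$ proportional to $\exp(b)$ has $\vartheta_k(1-\vartheta_k)$ proportional to $w_k$.

Put $t_k=\vartheta_k/(1-\vartheta_k)$ and $H=\sqrt t\sqrt t^{\top}-\operatorname{diag}(t)$. This matrix is nonnegative and irreducible, has zero diagonal, and fixes $\sqrt w$. As a rank-one perturbation of a negative definite matrix, it has all its other eigenvalues $\mu_j$ in $[-1,0]$.

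Fix $k$, and let $c_j$ be the squared $k$-th entries of the corresponding orthonormal eigenvectors. Then $\sum_jc_j=1-w_k$ and $\sum_jc_j\mu_j=-w_k$. At $r=r_k\in(0,1)$, the entry $((rI-H)^{-1})_{kk}$ vanishes by Cramer's rule. By convexity of $\mu\mapsto1/(r-\mu)$ on $[-1,0]$,

$$\frac{w_k}{1-r}=\sum_j\frac{c_j}{r-\mu_j}\le\frac{w_k}{1+r}+\frac{1-2w_k}{r}.$$

This rearranges to $r_k^2\le1-2w_k<R_k^{-2}$, so $\kappa<1$.

Finally, corresponding terms of the two sums have ratio $1+(R_k-1)/(2R_k^2)\le9/8$. ∎
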